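# Alternating Hypotheses Beat Non-deterministic and Universal Ones, Even on Unambiguous Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms NL\*, UL\* and AL\* learn a regular language from membership and equivalence queries, using non-deterministic, universal and alternating hypotheses, respectively. Experiments suggest matching the branching type of the hypotheses to that of the target. We prove that in the worst case this choice can be extremely costly.

We construct languages over three letters such that each language and its complement have residual non-deterministic automata with at most $n$ states. These automata are unambiguous and branch only on the first letter. With alternating hypotheses the languages are learnable in polynomial time, by a known linear-algebraic method. We show that every learner whose hypotheses are non-deterministic or universal automata, in any mixture, needs either $2^{\Omega(n^{1/33})}$ queries or a hypothesis with $2^{\Omega(n^{1/33})}$ states. The bound is unconditional. It holds for randomized learners with unlimited computation, and for a teacher whose counterexamples are all of minimum length.

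## 1 Introduction

An algorithm that learns a regular language must choose a formalism for its hypotheses. The L\* algorithm [Angluin, 1987] uses deterministic automata (DFAs). NL\* [Bollig *et al.*, 2009] uses non-deterministic automata (NFAs), and converges to a residual NFA in the sense of [Denis *et al.*, 2001]. [Angluin *et al.*, 2015] added UL\* for universal automata (UFAs) and AL\* for alternating automata (AFAs). [Berndt *et al.*, 2017] gave a variant of AL\* whose output is guaranteed to be residual.

In the experiments of [Angluin *et al.*, 2015], each algorithm tends to do best on random targets of its own type. The authors therefore recommend using the type of the target when it is known, and raise the possibility of switching types during a run. On this view, alternation is useful when the target has no small automaton of a simpler kind. We ask whether a learner may need alternation even when the target does not.

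The natural test case is a target with both a small NFA and a small UFA. We make the case more favorable still. The target and its complement have small residual NFAs, so both NL\* and UL\* have a small automaton to converge to. These NFAs have at most one accepting run on any string, and they are deterministic after the first letter.

We show that such targets, with $n$ states and a three-letter alphabet, separate the hypothesis types.

- With AFA hypotheses, they are learned in polynomial time, using at most $n+1$ equivalence queries on automata with at most $2n$ states (Theorem 1).
- With NFA and UFA hypotheses, every learner needs in the worst case $2^{\Omega(n^{1/33})}$ queries, or a hypothesis with that many states (Theorem 2).

Thus no refinement of NL\* or UL\*, and no rule for switching between them and L\*, runs in polynomial time on this class. The second statement is our contribution. The first is the algorithm for multiplicity automata [Bergadano and Varricchio, 1996; Beimel *et al.*, 2000], with its hypotheses written as AFAs.

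Earlier negative results do not give this separation. [Angluin, 1990] proved an unconditional lower bound for learning NFAs, but without membership queries, and it applies to DFAs as well. [Angluin and Kharitonov, 1995] allow membership queries and prove hardness for NFAs under cryptographic assumptions. Their argument applies to all efficiently evaluable hypotheses, so it cannot apply to a class that is learnable via AFAs.

We follow the certificate method of [Hegedűs, 1995; Hellerstein *et al.*, 1996]. The teacher answers according to a fixed *reference language*, which has no small NFA or UFA, yet agrees with a random target on any given string with overwhelming probability. The work lies in finding such a language when the targets are so close to deterministic.

One step shows that the complement of a certain unambiguous NFA needs a very large NFA. The closest published bounds that we know are the superpolynomial one of [Raskin, 2018] and the quasi-polynomial one of [Göös *et al.*, 2022]. Covering arguments that split a string at one position cannot exceed $n^{O(\log n)}$ here [Yannakakis, 1991], so our proof splits it at many positions at once.

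Three ingredients are adapted from query and communication complexity. Candidates that must rule one another out appear in constructions of unambiguous DNFs [Göös, 2015; Balodis *et al.*, 2021]. Pointers that lead a random probe to a certificate appear in [Göös *et al.*, 2015; Ambainis *et al.*, 2016]. Fixing a few coordinates of a large set to make the others free is the density argument of [Göös *et al.*, 2016]. The proofs below are self-contained.

## 2 Residual and Unambiguous Automata

**Branching types** An AFA over $\Sigma$ has a finite set of states, some of them accepting. Its initial condition and its transitions $\delta(q,a)$ are formulas over the states, built with $\wedge$ and $\vee$. Empty conjunctions and disjunctions are allowed. The empty string is accepted from $q$ iff $q$ is accepting. A string $av$ is accepted from $q$ iff $\delta(q,a)$ is satisfied by the set of states that accept $v$. The automaton accepts $v$ iff this set satisfies the initial condition.

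An NFA uses only disjunctions, and a UFA only conjunctions. Exchanging $\wedge$ with $\vee$, and accepting with rejecting states, complements the language of every state. Hence a UFA for $L$ amounts to an NFA for the complement $\overline L$ with the same number of states. An NFA is *unambiguous* if no string has two accepting runs. The abbreviation UFA always means universal.

**Residuality** The *residuals* of $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$. An automaton for $L$ is *residual* if the language of each state is a residual of $L$. Residual NFAs and UFAs are called NRFAs and URFAs. The exchange above turns an NRFA for $\overline L$ into a URFA for $L$.

**Definition 1.** *A* fork *is an unambiguous NRFA with a single initial state that has no incoming transitions, and in which every other state has exactly one successor on each letter.*

**Queries** We write $L(u)\in\{0,1\}$ for the answer to a membership query on $u$. An equivalence query submits a hypothesis. The answer is "yes" if it recognizes $L$, and otherwise a string on which it is wrong. A learner succeeds when it receives "yes". It runs in polynomial time if, at every point, the time used is polynomial in the size of the target and the length of the longest counterexample so far.

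## 3 Learning with Alternating Hypotheses

The complete observation table of $L$ has the entry $L(uv)$ in row $u$ and column $v$. We call its rank over $\mathbb F_2$ the *rank* of $L$. If $L$ has an unambiguous NFA with $n$ states, then
$$L(uv)=\sum_q\alpha_q(u)\beta_q(v),$$
where $\alpha_q(u)$ counts the runs on $u$ from an initial state to $q$, and $\beta_q(v)$ counts the accepting runs on $v$ from $q$. The rank is then at most $n$.

We recall how to learn languages of small rank. See [Angluin *et al.*, 2020; Kaznatcheev and Panangaden, 2021] for other uses of this method over $\mathbb F_2$.

**From tables to automata** Let $P$ and $E$ be sets of strings such that the matrix $(L(pe))_{p\in P,e\in E}$ is invertible. Every string $s$ determines a unique subset $P_s\subseteq P$ for which
$$L(sv)=\bigoplus_{p\in P_s}L(pv) \tag{1}$$
holds for all $v\in E$.

The AFA $\mathcal A_{P,E}$ has two states $p$ and $\bar p$ for each $p\in P$. State $p$ is accepting iff $p\in L$, and $\bar p$ is accepting iff $p\notin L$. The initial condition is the parity of $P_\epsilon$. The transition $\delta(p,a)$ is the parity of $P_{pa}$, and $\delta(\bar p,a)$ is its negation. We write each of these as a formula of size $O(|P|^2)$ with negations only on variables, and replace $\neg p$ by $\bar p$. By induction on length, $\bar p$ accepts exactly the strings that $p$ rejects.

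**Algorithm 1**

```
P := ∅, E := ∅
repeat
    build A_{P,E} using membership queries
    if EQ(A_{P,E}) = "yes" then return A_{P,E}
    let u be the counterexample
    find s ∈ {ε} ∪ PΣ and a suffix v of u that violate (1)
    add s to P and v to E
```

**Theorem 1.** [Bergadano and Varricchio, 1996; Beimel *et al.*, 2000] *Algorithm 1 learns a language of rank $r$ with at most $r+1$ equivalence queries, each on an AFA with at most $2r$ states. Its running time is polynomial in $r$, $|\Sigma|$ and the length of the longest counterexample.*

*Proof.* Suppose (1) holds for all $s\in\{\epsilon\}\cup P\Sigma$ and all suffixes $v$ of $u$. By induction on these suffixes, state $p$ accepts $v$ iff $pv\in L$. Taking $s=\epsilon$ and $v=u$ shows that the hypothesis is correct on $u$. A counterexample therefore yields a violation, which is found by trying all pairs.

After $s$ and $v$ are added, the sum of row $s$ and the rows in $P_s$ is zero except in column $v$. The enlarged matrix is thus invertible. This can happen at most $r$ times, and each iteration takes polynomial time. □

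## 4 Learning with Non-deterministic and Universal Hypotheses

Let $\Sigma=\{0,1,2\}$, identified with $\mathbb Z_3$. Fix an integer $k\ge1$ and a prime $p$ with $256k^3<p\le512k^3$. Put
$$m=p-1,\qquad g=2m,\qquad W=32k^2g,\qquad B=km,\qquad \ell=2mWB.$$
Thus $m=\Theta(k^3)$ and $\ell=\Theta(k^{12})$.

### 4.1 Panels and Winners

A *panel* is an array over $\mathbb Z_3$ with $m$ rows and $W$ columns. The rows are named by the nonzero residues $1,\dots,m$ modulo $p$. We call the entry $0$ a *blank*, the entry $1$ a *mark*, and the entry $2$ a *veto*.

A row is *live* if it has no veto and fewer than $g$ blanks. Every row *points to* the row $j\in\{1,\dots,m\}$ that is congruent, modulo $m$, to its number of blanks.

**Inspectors** The *inspector* of row $i$ crosses the panel from left to right, reading one entry in each column. It visits the rows
$$2i,\ 3i,\ \dots,\ (p-1)i \pmod p$$
in this order. These are all the rows other than $i$. It stays in a row until it has read a veto or $g$ blanks there, and then continues in the next row from the next column. It *finishes* if it leaves its last row by the end of the panel.

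**Definition 2.** *Row $i$* wins *a panel if it is live and its inspector finishes.*

**Claim 1.** *A winning row is the only live row of its panel.*

*Proof.* Its inspector has found a veto or $g$ blanks in every other row. □

**From strings to panels** A block $xy$, with $x,y\in\Sigma^m$, encodes the column $y-x\in\mathbb Z_3^m$. A string of length $\ell$ consists of $WB$ blocks and so encodes $B$ panels. It is *blank* if every block has the form $xx$.

Given such a string and a row $i$, the *trail* from $i$ is the sequence $i_1,\dots,i_{B+1}$ in which $i_1=i$ and row $i_b$ of panel $b$ points to $i_{b+1}$.

**Definition 3.** *Let $Z_i$ consist of the strings of length $\ell$ in which the trail from $i$ satisfies $i_{B+1}=i$, and $i_b$ wins panel $b$ for every $b\le B$. Let $Z=\bigcup_iZ_i$. The* reference language *is*
$$F=0\,Z\ \cup\ 1\,\overline Z .$$

No blank string belongs to $Z$, since a blank panel has no live row.

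### 4.2 The Targets

By Claim 1, finding a live row in any one panel leaves only one possible winning trail. A target looks for such a row by probing one fixed row in each panel.

Let $\sigma\in\{1,\dots,m\}^B$. For a string $u$ of length $\ell$, take the first panel $b$ in which row $\sigma_b$ is live, and follow the pointers from that row through panels $b,\dots,B$. Let $\gamma_\sigma(u)$ be the row named by the last pointer. If there is no such panel, or if $|u|\ne\ell$, put $\gamma_\sigma(u)=\bot$. Define
$$K_\sigma=\bigcup_{i=1}^m\bigl(Z_i\cap\gamma_\sigma^{-1}(i)\bigr)\ \subseteq\ Z .$$

**Claim 2.** *For every $u\in Z$ and uniformly random $\sigma$, we have $\Pr[u\notin K_\sigma]\le2^{-k}$.*

*Proof.* Let $u\in Z_i$, with trail $i_1,\dots,i_{B+1}$. By Claim 1, row $\sigma_b$ is live in panel $b$ iff $\sigma_b=i_b$. If this happens for some $b$, then $\gamma_\sigma(u)=i_{B+1}=i$, so $u\in K_\sigma$. It happens for no $b$ with probability $(1-1/m)^{km}\le2^{-k}$. □

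**Claim 3.** *For every $\sigma$, there is a partition of $\Sigma^*$ into at most $2m+1$ parts, each accepted by a complete DFA with $O(\ell m^6)$ states, such that $K_\sigma$ is a union of parts.*

*Proof.* Take the nonempty sets among
$$\gamma_\sigma^{-1}(\bot),\qquad \gamma_\sigma^{-1}(i)\cap Z_i,\qquad \gamma_\sigma^{-1}(i)\setminus Z_i\qquad(1\le i\le m).$$
A DFA for one of these sets keeps the input position, capped at $\ell+1$. The sequence $\sigma$ and the row $i$ are built into its transitions.

To test membership in $Z_i$, it stores the current row of the trail, the number of blanks seen in that row, the inspector's row, and the inspector's count of blanks. To compute $\gamma_\sigma$, it stores one more row and one more count. That count is capped at $g$ while probing, and kept modulo $m$ while following pointers. Each of these six quantities needs $O(m)$ values.

The DFA uses at most three entries of each column, and each entry is the difference of two letters at known positions in the block. Constantly many letters and flags therefore complete the state. □

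**Making the targets residual** We give every state an access string, in the spirit of the transformation mentioned after Theorem 1 of [Angluin *et al.*, 2015]. A random prefix hides these strings from the learner.

Let $R_1,\dots,R_s$ list the languages of all states of the DFAs in Claim 3, together with their complements. Then $s=O(\ell m^7)=O(k^{33})$. The list contains every part, and is closed under complement and under taking residuals. For $\pi\in\Sigma^\ell$, let
$$L_{\sigma,\pi}\ =\ 0\,K_\sigma\ \cup\ 1\,\overline{K_\sigma}\ \cup\ \bigcup_{j=1}^s 2\,\pi\,0^j1\,R_j .$$
Let $\mathcal C_k$ be the class of all these languages.

**Claim 4.** *Every $L_{\sigma,\pi}$ has the following properties.*

1. *It and its complement are accepted by forks with $O(k^{33})$ states.*
2. *It agrees with $F$ on all strings of length at most $\ell$.*

*Moreover, for every fixed string $u$ and independent uniform $\sigma,\pi$, we have $\Pr[L_{\sigma,\pi}(u)\ne F(u)]\le2^{-k}$.*

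*Proof.* Write $L=L_{\sigma,\pi}$, and let $Q$ be the set of residuals $u^{-1}L$ with $u\in2\Sigma^*$. Each of them is empty, or is some $R_j$, or comes from a prefix of $2\pi0^s$. Hence $|Q|\le2s+\ell+2$. The set $Q$ contains every $R_j=(2\pi0^j1)^{-1}L$, and so contains every part.

Use $Q$ as a set of states. Let $R$ go to $a^{-1}R$ on the letter $a$, and let $R$ be accepting iff $\epsilon\in R$. Add an initial state, accepting iff $\epsilon\in L$. On $0$ it goes to the parts inside $K_\sigma$, on $1$ to the other parts, and on $2$ to $2^{-1}L$.

The initial state accepts $L$, and every state $R\in Q$ accepts $R$, so the automaton is residual. It is unambiguous because the parts are disjoint. The same construction works for $\overline L$, with the roles of $0$ and $1$ exchanged. The parts are again available as states because the list is closed under complement.

The languages $K_\sigma$ and $Z$ differ only at length $\ell$, and the members of $L$ that start with $2$ are longer than $\ell$. This gives the second property.

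Finally, both $L$ and $F$ reject $\epsilon$. If $u$ starts with $0$ or $1$, the probability bound follows from $K_\sigma\subseteq Z$ and Claim 2. If $u$ starts with $2$, a disagreement requires $2\pi$ to be a prefix of $u$, which has probability at most $3^{-\ell}\le2^{-k}$. □

### 4.3 The Reference Language Needs Large Automata

We show that a small NFA accepting all blank strings also accepts a string of $Z$. Such an NFA can force only $k$ entries of each column to be blank (Claim 6), and that is too few to stop every row from winning (Claim 5).

**Claim 5.** *Let $T_1,\dots,T_W$ be sets of at most $k$ rows each. Consider the panel whose column $t$ has blanks in the rows of $T_t$ and vetoes elsewhere. There is a row $i$ such that $i\in T_t$ for at most $m$ values of $t$, and the inspector of $i$ finishes.*

*Proof.* Choose $i$ uniformly at random. The expected number of $t$ with $i\in T_t$ is at most $kW/m=64k^3\le m/4$. This number therefore exceeds $m$ with probability at most $1/4$.

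Let $D=m/(8k^2)$. Call $t\in\{1,\dots,W-g\}$ *slow for $i$* if
$$d\,i\equiv e'-e\pmod p$$
for some $e\in T_t$, some $e'\in T_{t+g}$, and some integer $d$ with $1\le d\le D$. Each triple $(d,e,e')$ is satisfied by at most one $i$. A fixed $t$ is thus slow with probability at most $Dk^2/m=1/8$. By Markov's inequality, the probability that at least $W/2$ values of $t$ are slow is at most $1/4$.

Fix a row $i$ for which neither bad event occurs, and suppose its inspector does not finish. Let $r_t\in\{2,\dots,p-1\}$ be such that it reads row $r_ti$ in column $t$. The sequence $r_t$ is non-decreasing. We use three facts.

1. The panel has no marks, so the inspector spends at most $g$ columns in any row. Hence $r_{t+g}-r_t\ge1$.
2. The sum $\sum_{t=1}^{W-g}(r_{t+g}-r_t)$ telescopes to at most $gm$. Hence $r_{t+g}-r_t>D$ for at most $gm/D=W/4$ values of $t$.
3. Whenever $r_ti\notin T_t$, the inspector reads a veto and moves on. This happens at most $m$ times. Hence at most $2m=g$ values of $t$ have $r_ti\notin T_t$ or $r_{t+g}i\notin T_{t+g}$.

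Every $t\le W-g$ outside the exceptions in facts 2 and 3 is slow, with $e=r_ti$, $e'=r_{t+g}i$ and $d=r_{t+g}-r_t$. Since $W\ge32g$, there are at least $W-2g-W/4\ge W/2$ such values. This contradicts the choice of $i$. □

**Claim 6.** *Let $\mathcal N$ be an NFA with $S\le2^{k/36}$ states that accepts every blank string. There are sets $T_1,\dots,T_{WB}$, of at most $k$ rows each, with the following property. Suppose we prescribe at most two entries in each column $t$, and every entry prescribed in a row of $T_t$ is a blank. Then $\mathcal N$ accepts a string of length $\ell$ that has all the prescribed entries.*

*Proof.* For states $q,q',q''$, let $A(q,q',q'')$ be the set of $x\in\Sigma^m$ that lead both from $q$ to $q'$ and from $q'$ to $q''$. Call this set *light* if it has fewer than $3^m/S^3$ elements. There are $S^3$ triples, so some $x^*\in\Sigma^m$ lies in no light set.

Fix an accepting run on the blank string $(x^*x^*)^{WB}$. Let $A_t$ be the set determined by its states at the start, middle and end of block $t$. It contains $x^*$, so $|A_t|\ge3^m/S^3$. If we replace every block $t$ by $x_ty_t$, with arbitrary $x_t,y_t\in A_t$, the new string has an accepting run through the same states at these positions. We may therefore treat each column separately.

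Start with $A=A_t$ and $T=\emptyset$. We maintain that all members of $A$ agree on the coordinates in $T$, and track the density
$$\rho=|A|/3^{m-|T|}\le1 .$$
Suppose there are two coordinates outside $T$ on which $A$ misses one of the nine possible patterns. Add them to $T$, and keep only the members of $A$ that have a most frequent pattern there. This multiplies $\rho$ by at least $9/8>2^{1/6}$.

Initially $\rho\ge S^{-3}$, so the process stops after at most $18\log_2S\le k/2$ steps. Let $T_t$ be the final $T$, so that $|T_t|\le k$. The final set $A$ shows every pattern on any one or two coordinates outside $T_t$.

Now take any $x_t\in A$. Choose $y_t\in A$ so that $y_t-x_t$ has the prescribed entries in the rows outside $T_t$. In the rows of $T_t$ the difference is $0$, as required. □

**Claim 7.** *Every NFA or UFA that agrees with $F$ on all strings of length $\ell+1$ has more than $2^{k/36}$ states.*

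*Proof.* Given such an NFA, take as initial states those reached on the letter $1$. Given such a UFA, pass to the NFA for the complement and take as initial states those reached on $0$. In both cases we obtain an NFA $\mathcal N$ of the same size that accepts a string of length $\ell$ iff it is outside $Z$. In particular, $\mathcal N$ accepts every blank string.

Suppose $\mathcal N$ has at most $2^{k/36}$ states, and take the sets $T_t$ from Claim 6. For each panel $b$, apply Claim 5 to its $W$ sets, obtaining a row $i_b$. Put $i_{B+1}=i_1$. We prescribe entries of panel $b$ as follows.

First, prescribe the entries that the inspector of $i_b$ reads in the panel of Claim 5. This is at most one entry per column, and none is in row $i_b$. The inspector finishes on any panel that has these entries.

Second, prescribe all of row $i_b$. Put a blank in each column $t$ with $i_b\in T_t$, which gives at most $m$ blanks. Add between $0$ and $m-1$ further blanks so that the total is congruent to $i_{b+1}$ modulo $m$. Fill the rest of the row with marks. The row has at most $2m-1<g$ blanks, so it is live, and it points to $i_{b+1}$.

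These prescriptions satisfy the conditions of Claim 6, so $\mathcal N$ accepts a string that has all of them. Whatever its other entries are, this string belongs to $Z_{i_1}$. This is a contradiction. □

### 4.4 The Lower Bound

**Theorem 2.** *For every $k\ge1$ there is an $n=O(k^{33})$ such that the class $\mathcal C_k$, over a three-letter alphabet, has the following properties.*

1. *Every $L\in\mathcal C_k$ and its complement are accepted by forks with at most $n$ states. In particular, $L$ has an NRFA and a URFA with at most $n$ states.*
2. *Algorithm 1 learns every $L\in\mathcal C_k$ in polynomial time, with at most $n+1$ equivalence queries on AFAs with at most $2n$ states.*
3. *Consider any learner, possibly randomized and computationally unbounded, each of whose hypotheses is an NFA or a UFA. There are a target $L\in\mathcal C_k$ and a teacher for $L$, whose counterexamples are all of minimum length, such that the following holds with probability at least $1-2^{-k/2}$. Until the learner has asked more than $2^{k/2}$ queries or has submitted a hypothesis with more than $2^{k/36}$ states, every equivalence query receives a counterexample of length at most $n$.*

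*Proof.* Take $n\ge\ell+1$ large enough for Claim 4. This gives part 1. Forks are unambiguous, so the targets have rank at most $n$, and part 2 follows from Theorem 1.

For part 3, call a hypothesis *small* if it has at most $2^{k/36}$ states. For each small $\mathcal H$, fix a shortest string $u_{\mathcal H}$ on which $\mathcal H$ and $F$ disagree. By Claim 7, this string exists and has length at most $\ell+1$.

The teacher for a target $L$ answers membership queries correctly. Given a small hypothesis $\mathcal H$, it returns $u_{\mathcal H}$ if this is a counterexample for $L$. In all other cases it returns the first shortest counterexample, or "yes" if there is none. Since $L$ and $F$ agree up to length $\ell$, a returned string $u_{\mathcal H}$ is also of minimum length.

Fix the learner's random bits, and consider a *reference run*. In it, membership queries are answered according to $F$, and each small hypothesis $\mathcal H$ receives $u_{\mathcal H}$. Stop this run after $\lfloor2^{k/2}\rfloor$ queries, or at the first hypothesis that is not small. Let $X$ be the set of strings that were queried or returned. Then $|X|\le2^{k/2}$, and $X$ does not depend on the target.

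Now choose $\sigma$ and $\pi$ uniformly. By Claim 4, the target $L_{\sigma,\pi}$ agrees with $F$ on all of $X$, except with probability at most $2^{k/2}\cdot2^{-k}=2^{-k/2}$. When it agrees, induction on the queries shows that the actual run coincides with the reference run up to the stopping point. Every equivalence query answered in that run receives a counterexample of length at most $\ell+1\le n$.

This holds for every setting of the random bits. By averaging, some fixed $\sigma$ and $\pi$ give the same probability bound over the learner's randomness. □

Since $k=\Omega(n^{1/33})$, both thresholds in part 3 are $2^{\Omega(n^{1/33})}$. The counterexamples seen before a threshold is crossed have length at most $n$, so a polynomial dependence on their length does not help the learner.

## 5 Discussion

Theorem 2 shows that the formalism in which a target is small need not be one in which it can be learned. Every sample of at most $2^{k/2}$ strings labeled by $F$ is consistent with a small NFA and with a small UFA. To make the teacher depart from $F$, however, the learner must in effect submit a hypothesis that agrees with $F$ on all strings of length $\ell+1$. The reference language has rank polynomial in $k$, because $Z$ is a disjoint union of $m$ languages with small DFAs. A small AFA can therefore express it, while a small NFA or UFA cannot.

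The positive side uses more than AL\* does. The states of Algorithm 1 stand for rows of the table and their complements, an extension suggested in the discussion of [Angluin *et al.*, 2015]. Its hypotheses need not be residual, and we make no claim about the running time of AL\* itself on $\mathcal C_k$. We do not know whether a monotone basis of rows suffices to learn all forks in polynomial time.

We have not tried to optimize the exponent $1/33$. A more basic question is what happens without unambiguity. If a language has an NFA and a UFA with $n$ states each, its rank is $n^{O(\log n)}$, by the protocol of [Aho *et al.*, 1983]. Algorithm 1 then takes quasi-polynomial time, which by Theorem 2 is still far better than NFA and UFA hypotheses allow. Whether alternating hypotheses permit exact learning of all such languages in polynomial time is left open.

## References

[Aho *et al.*, 1983] A. V. Aho, J. D. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *STOC*, 1983.

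[Ambainis *et al.*, 2016] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs. Separations in query complexity based on pointer functions. In *STOC*, 2016.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

[Angluin, 1990] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[Angluin and Kharitonov, 1995] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2), 1995.

[Angluin *et al.*, 2015] D. Angluin, S. Eisenstat, and D. Fisman. Learning regular languages via alternating automata. In *IJCAI*, 2015.

[Angluin *et al.*, 2020] D. Angluin, T. Antonopoulos, and D. Fisman. Strongly unambiguous Büchi automata are polynomially predictable with membership queries. In *CSL*, 2020.

[Balodis *et al.*, 2021] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. In *FOCS*, 2021.

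[Beimel *et al.*, 2000] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[Bergadano and Varricchio, 1996] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. Comput.*, 25(6), 1996.

[Berndt *et al.*, 2017] S. Berndt, M. Liśkiewicz, M. Lutter, and R. Reischuk. Learning residual alternating automata. In *AAAI*, 2017.

[Bollig *et al.*, 2009] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, 2009.

[Denis *et al.*, 2001] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. In *STACS*, 2001.

[Göös, 2015] M. Göös. Lower bounds for clique vs. independent set. In *FOCS*, 2015.

[Göös *et al.*, 2015] M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. In *FOCS*, 2015.

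[Göös *et al.*, 2016] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

[Göös *et al.*, 2022] M. Göös, S. Kiefer, and W. Yuan. Lower bounds for unambiguous automata via communication complexity. In *ICALP*, 2022.

[Hegedűs, 1995] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

[Hellerstein *et al.*, 1996] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5), 1996.

[Kaznatcheev and Panangaden, 2021] A. Kaznatcheev and P. Panangaden. Weighted automata are compact and actively learnable. *Inf. Process. Lett.*, 171, 2021.

[Raskin, 2018] M. Raskin. A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. In *ICALP*, 2018.

[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.
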